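# The Worst-Case Time Horizon for Detecting Epidemics on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How old can an epidemic be and still be distinguished from a random sickness, given one noisy snapshot? Milling, Caramanis, Mannor and Shakkottai gave a time limit that suffices on every bounded-degree graph. We determine the best possible limit, including its leading constant.

Consider a rate-one SI epidemic on a known graph with $n$ nodes and maximum degree $d\ge3$. Suppose the number of true reports is $n^{\mu+o(1)}$ and $\omega(\log n)$, where $0\le\mu<1$. An adversary adds $f$ false positives per true report, for a fixed $0<f<1$. The worst-case horizon is
$$\left(\frac{\mu}{d-2}+\frac{1-\mu}{(d-1)\log(d-1)}\right)\log n .$$
Up to $1-o(1)$ times this value, a randomized polynomial-time algorithm succeeds on every such graph. Just beyond it, there are $d$-regular graphs on which no algorithm beats guessing. We also find the horizon under polynomially many random false positives, when there are $n^{o(1)}$ true reports.

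The main tool is a localization inequality for the bulk of an epidemic, in a distance defined by the Laplace transform of the passage time. For large $d$, we show that scanning ordinary balls for a fixed fraction of the reports cannot reach the horizon.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic Processes

**Keywords:** epidemic detection, first passage percolation, converse bounds

## 1. INTRODUCTION

Reports of a young epidemic are clustered near its source. As the epidemic ages, a sparse sample of its cases may come to resemble a set of unrelated illnesses, even though most of the network is still healthy. An observer would like to know how long the evidence of contagion is guaranteed to last.

Milling, Caramanis, Mannor and Shakkottai [16] gave such a guarantee for all graphs of bounded degree. Their Median Ball Algorithm looks for a ball holding a large share of the reports. It needs only $\omega(\log n)$ true reports, and it tolerates almost as many adversarial false positives. The analysis confines the epidemic to a ball whose radius grows at the speed of the epidemic's front, and it applies until such a ball can fill the graph.

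With the best constants valid for all graphs of maximum degree $d$, that argument works until time $\log n/(s_d\log(d-1))$. Here $s_d>1$ is the front speed on the $d$-regular tree, which solves $s_d=(d-1)e^{1-1/s_d}$.

On the tree, most infected nodes lag far behind the front and travel at speed $d-1$. This suggests that detection could last longer. On a general graph, however, parallel routes can carry even the bulk of the epidemic faster than $d-1$. It is therefore not clear that tree-like graphs are the hardest case.

We prove that they are. The key idea is to replace hop count by the distance
$$\rho(u,v)=-\log \mathbb E\, e^{-(d-2)T(u,v)},$$
where $T(u,v)$ is the time the infection takes to travel from $u$ to $v$. A $\rho$-ball of radius $r$ has $O(e^r\log n)$ nodes. On every graph of maximum degree $d$, the bulk of the epidemic has $\rho$-speed at most $(d-1)\log(d-1)$, which is its value on the tree.

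### 1.1 Related Work

The closest work is [16]. Its converse concerns the number of adversarial false positives, and does not address whether the time limit is necessary. The same authors treat grids, trees and Erdős–Rényi graphs in [17], and unequal edge rates in [18]. Meirom et al. [15] count local clusters of reports, under conditions on the interior of the infected set. Khim and Loh [11] develop permutation tests. To our knowledge, none of these works determines the worst-case time horizon.

Distances adapted to spreading processes have been proposed for predicting arrival times [5, 10], and the mean passage time is studied as a metric in [8]. Aldous [1] uses a first-step identity for the mean passage time to prove concentration on arbitrary graphs. Our identity (3) is its Laplace-transform analogue. The additional difficulty here is that we must control a *fraction* of the infected set, whose size may be far from its mean.

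Our converses use several known ideas:

- the spectral analysis of non-backtracking walks, as in Lubetzky and Peres [13];
- the second-moment method for planted structures, as in [2];
- Marton's transportation inequality [14];
- the device from [16] of an adversary who displays the union of two samples.

The example in Section 5 combines thick, fast layers with thin, slow shortcuts. Devroye et al. [6] used such a combination to study the height of the infection tree.

### 1.2 Main Contributions

Logarithms are natural, and $d\ge 3$ is fixed. We write
$$b=d-1,\qquad \lambda=d-2,\qquad \kappa=b\log b .$$
Note that $\kappa>\lambda$. All detection results assume $\omega(\log n)$ true reports.

- **Localization (Theorem 1).** On every graph of maximum degree $d$, and for $t\le(\log n)/\kappa$, most nodes infected by time $t$ lie within $\rho$-distance $\kappa t+o(\log n)$ of the source.

- **Adversarial False Positives (Theorems 2 and 3a).** With $n^{\mu+o(1)}$ true reports, $0\le\mu<1$, and fixed $0<f<1$, the worst-case horizon is $(\mu/\lambda+(1-\mu)/\kappa)\log n$. Already for $\mu=0$, this improves the guarantee of [16] by the factor $s_d/b$, which tends to $e$ as $d$ grows. For $d=3$, the guarantee moves from $0.335\log n$ to $0.721\log n$.

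- **Random False Positives (Theorems 2 and 3b).** With $n^{o(1)}$ true reports and $1+f=n^{\varphi+o(1)}$, $0\le\varphi<1$, the worst-case horizon is $(1-\varphi)(\log n)/\kappa$. This includes the case of no false positives.

- **Failure of Hop Balls (Theorem 4).** Fix $\zeta>2/e$. For large $d$, there are graphs on which the Median Ball Algorithm, with any fixed quantile in $(0,1)$, fails at time $(\zeta+o(1))(\log n)/\kappa$. This holds even if every center is given its own radius.

We do not treat the mixed infections of [16].

## 2. MODEL AND ALGORITHM

We use the false-positive model of [16], with independent reporting. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**The Infection Process**

Let $G=(V,E)$ have $n$ nodes and maximum degree at most $d$. Each edge $e$ has an independent exponential clock $X_e$ of mean one. For $A\subseteq V$, let $T(A,v)$ be the least total clock time of a path from $A$ to $v$. The epidemic started from $A$ is
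$$S_t=\{v:T(A,v)\le t\}.$$

Let $\partial B$ denote the set of edges with exactly one endpoint in $B$. For $e\in\partial B$, let $B+e$ be $B$ together with the other endpoint of $e$. Then $S_t$ is the Markov chain that jumps from $B$ to $B+e$ at rate one for each $e\in\partial B$.

**The Reporting Process**

In an *epidemic*, the source is a uniformly random node, and each node of $S_t$ reports independently with probability $q$. Let $R$ be the set of these true reports, and let $m=|R|$. In a *random sickness*, $m$ has the same distribution, but $R$ is a uniformly random $m$-subset of $V$.

In both cases, $\lfloor fm\rfloor$ false positives are added. *Random* false positives are independent uniform nodes. *Adversarial* false positives are arbitrary nodes, chosen with knowledge of the hypothesis and of $R$. The algorithm sees $G$ and the combined multiset $\bar R$. A Type I error calls a random sickness an epidemic, and a Type II error does the reverse.

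### 2.1 Graphs

**Definition 1.** For nonempty $A\subseteq V$, let $g(A,v)=\mathbb E\,e^{-\lambda T(A,v)}$. The *Laplace distance* is $\rho(A,v)=-\log g(A,v)$. We write $g(u,v)$ for $g(\{u\},v)$.

On a tree, $\rho(u,v)$ is the hop distance multiplied by $\log b$. We need bounds on neighborhood size and on speed in this distance. The first is easy.

**LEMMA 1.** *Let $\Lambda=1+3\log n$. An epidemic from a single source satisfies $\mathbb E|S_t|\le3e^{\lambda t}$. Moreover,*
$$\sum_v g(u,v)\le\Lambda\qquad\text{and}\qquad g(A,v)\le\sum_{u\in A}g(u,v).$$

PROOF. A connected set $B$ has $|\partial B|\le d|B|-2(|B|-1)=\lambda|B|+2$. Hence $\frac{d}{dt}\mathbb E|S_t|\le\lambda\mathbb E|S_t|+2$, which gives the first claim. Next,
$$\sum_v g(u,v)=\int_0^\infty\lambda e^{-\lambda s}\,\mathbb E|S_s|\,ds .$$
Bound $\mathbb E|S_s|$ by $3e^{\lambda s}$ for $s\le(\log n)/\lambda$, and by $n$ afterwards. This gives $\Lambda$. The last claim follows from $T(A,v)=\min_{u\in A}T(u,v)$. □

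The speed bound is our main tool.

**THEOREM 1. [Localization]** *Start the epidemic from any nonempty set $A$. For all $t\ge0$ and $0\le a\le1$,*
$$\mathbb E\Bigg[\frac1{|S_t|}\sum_{v\in S_t}e^{a\rho(A,v)}\Bigg]\le\Lambda\exp\big(bt(b^a-1)\big).$$
*Consequently, if $\kappa t\le\log n$ and $0\le x\le\log n$, the expected fraction of nodes $v\in S_t$ with $\rho(A,v)>\kappa t+x$ is at most*
$$\Lambda\exp\Big(-\frac{x^2}{4\log b\,\log n}\Big).\tag{1}$$

The factor $\exp(bt(b^a-1))$ is the moment generating function of $\log b$ times a Poisson variable of mean $bt$.

To prove the theorem, we select a node by a smoothed version of uniform sampling from $S_t$. We show that conditioning on the selected node increases the edge rates by at most $\lambda$ in total. That extra rate does most to reduce $\rho$ when it is spent on a single edge, as happens on the tree.

PROOF. Discard the components of $G$ that do not meet $A$. For $B\supseteq A$ and $\tau\ge0$, define
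$$F_\tau(x)=e^{-\lambda(x-\tau)^+},\qquad Z(B,\tau)=\sum_{w}F_\tau(T(B,w)),$$
$$h_v(B,\tau)=\mathbb E\,\frac{F_\tau(T(B,v))}{Z(B,\tau)} .$$
Then $h_v>0$ and $\sum_vh_v(B,\tau)=1$.

Given $S_\tau$, the residual passage times have the joint law of fresh passage times from $S_\tau$. Hence $h_v(B,\tau)=\mathbb E[h_v(S_\tau,0)\mid S_0=B]$, and the backward equation gives
$$\partial_\tau h_v(B,\tau)=\sum_{e\in\partial B}\big(h_v(B+e,\tau)-h_v(B,\tau)\big).$$

*Step 1: the effect of one edge on $h_v$.* We claim that there are numbers $p_e\ge0$ with $\sum_{e\in\partial B}p_e\le1$ such that
$$h_v(B+e,\tau)\le(1+\lambda p_e)\,h_v(B,\tau).\tag{2}$$

Let $\psi=F_\tau(T(B,v))/Z(B,\tau)$. This is a bounded Lipschitz function of the clocks. Setting $X_e=0$ turns $T(B,\cdot)$ into $T(B+e,\cdot)$, and the latter does not depend on $X_e$. Integration by parts against the density $e^{-x}$ therefore gives
$$h_v(B+e,\tau)-h_v(B,\tau)=-\mathbb E\,\frac{\partial\psi}{\partial X_e}.$$

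The denominator $Z(B,\tau)$ is nonincreasing in $X_e$, and $-F_\tau'\le\lambda F_\tau$. Hence, almost surely,
$$-\frac{\partial\psi}{\partial X_e}\le\lambda\psi\,\frac{\partial T(B,v)}{\partial X_e}=\lambda\psi\,\mathbf 1\{e\in\gamma\},$$
where $\gamma$ is the fastest path from $B$ to $v$. This path contains at most one edge of $\partial B$. So (2) holds with $p_e=\mathbb E[\psi\mathbf 1\{e\in\gamma\}]/\mathbb E\psi$.

*Step 2: the effect of one edge on $g$.* Put $y_e=g(B+e,v)/g(B,v)\ge1$. If $v\notin B$, conditioning on the first jump gives $(|\partial B|+\lambda)\,g(B,v)=\sum_{e\in\partial B} g(B+e,v)$. That is,
$$\sum_{e\in\partial B}(y_e-1)=\lambda.\tag{3}$$

Let $y=\max_ey_e$, so that $1\le y\le b$. Apply $y_e^a-1\le a(y_e-1)$ to every edge except one maximizer. With (3), this gives $\sum_e(y_e^a-1)\le(y^a-1)+a(b-y)$. Also $\sum_e\lambda p_e(y_e^a-1)\le\lambda(y^a-1)$. Adding these,
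$$\sum_{e\in\partial B}(1+\lambda p_e)(y_e^a-1)\le b(y^a-1)+a(b-y)\le b(b^a-1).\tag{4}$$
The last step holds because the middle expression has derivative $a(by^{a-1}-1)\ge0$ on $[1,b]$. If $v\in B$, the left side of (4) is zero, so the final bound holds in that case too.

*Step 3: integration.* Let $W(s)=\mathbb E\big[h_v(S_s,t-s)\,g(S_s,v)^a\big]$. By the backward equation, and then by (2) and (4),
$$W'(s)=\mathbb E\sum_{e\in\partial S_s}h_v(S_s+e,t-s)\big(g(S_s+e,v)^a-g(S_s,v)^a\big)\le b(b^a-1)\,W(s).$$

For $v\in B$ we have $g(B,v)=1$. Jensen's inequality and Lemma 1 also give
$$h_v(B,0)=\mathbb E\frac1{Z(B,0)}\ge\frac1{\sum_wg(B,w)}\ge\frac1{\Lambda|B|}.$$
Therefore
$$\mathbb E\,\frac{\mathbf 1\{v\in S_t\}}{\Lambda|S_t|}\le W(t)\le e^{bt(b^a-1)}\,h_v(A,t)\,e^{-a\rho(A,v)} .$$
Multiply by $\Lambda e^{a\rho(A,v)}$ and sum over $v$. This proves the first claim.

For (1), take $a=x/(2\log b\log n)$. Then $a\le1$ and $a\log b\le1$, so $b^a-1\le a\log b+(a\log b)^2$. Thus $bt(b^a-1)\le a\kappa t+a^2\log b\log n$, and Markov's inequality finishes the proof. □

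### 2.2 Algorithm

The algorithm covers reports by a softened Laplace ball around several centers. Its parameters are a radius $r$, a quantile $\alpha$, and positive integers $k$ and $J$. Define
$$w_A(v)=\min\Big\{1,\;e^r\sum_{u\in A}g(u,v)\Big\},\qquad \mathrm{score}(A)=\sum_{v\in\bar R}w_A(v).$$
By Lemma 1, $w_A(v)=1$ whenever $\rho(A,v)\le r$.

**Algorithm 1** Laplace Ball Algorithm

```
Input: Graph G; multiset of reports
Output: Epidemic or Random

A ← empty set
repeat J·k times
    add to A a node that maximizes the resulting score
if score(A) ≥ α · (number of reports) then
    return Epidemic
return Random
```

The score is monotone and submodular, and it vanishes on the empty set. By the greedy bound of [19], the algorithm attains at least $(1-e^{-J})\max_{|A|\le k}\mathrm{score}(A)$.

## 3. FALSE POSITIVES

More reports allow the algorithm to use more centers without overfitting. With $k$ centers it can cover the first $k$ infected nodes, so Theorem 1 needs to be applied only to the time that remains afterwards.

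**THEOREM 2. [Detection on Every Graph]** *Let the false positives be either adversarial with a fixed $f<1$, or random with any $f=f(n)\ge0$. Let $k=k(n)\ge1$ be an integer with $k(1+f)\le n/\log^2n$. Suppose that $m/(k\log n)\to\infty$ in probability, and that*
$$t\le\frac{\log k}{\lambda}+\frac1\kappa\log\frac{n}{k(1+f)}-2\sqrt{\log n\,\log\log n}.\tag{5}$$
*Set $r=\log\frac{n}{k(1+f)\log^2n}$. In the adversarial case, set $\alpha=\frac12$ and $J=\lceil\log\frac4{1-f}\rceil$. In the random case, set $\alpha=\frac1{2(1+f)}$ and $J=1$. Then, on every sequence of graphs of maximum degree at most $d$, both error probabilities of Algorithm 1 tend to 0.*

PROOF. We begin with the Type II error. Let $\sigma$ be the first time at which $k$ nodes are infected. If $\sigma\ge t$, then $A=S_t$ has at most $k$ nodes and has score at least $m$, since $r\ge0$.

Otherwise, take $A=S_\sigma$. By Lemma 1 and Markov's inequality, $\lambda\sigma\ge\log k-\log\log n$ w.h.p. Put $x=3\sqrt{\log b\,\log n\,\log\log n}$. Since $2\kappa>3\sqrt{\log b}$, condition (5) then gives $\kappa(t-\sigma)+x\le r$ for large $n$.

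Apply (1) to the epidemic restarted at time $\sigma$. The expected fraction of $S_t$ with $\rho(A,v)>r$ is at most $\Lambda(\log n)^{-9/4}\to0$. Given the epidemic and $m$, the set $R$ is a uniform $m$-subset of $S_t$. Hence $\mathrm{score}(A)\ge(1-o(1))m$ w.h.p., wherever the false positives lie.

The greedy score is therefore at least $(1-e^{-J}-o(1))m$. In the adversarial case, $1-e^{-J}\ge(3+f)/4$, while the threshold is at most $(1+f)m/2$. In the random case, $1-e^{-1}>1/2$, while the threshold is at most $m/2$. In both cases the algorithm returns Epidemic w.h.p.

Now consider a random sickness. For $|A|\le Jk$, Lemma 1 bounds the average of $w_A$ over $V$ by
$$p=\frac{Jk\Lambda e^r}{n}=\frac{J\Lambda}{(1+f)\log^2n}.$$
Let $Y_A$ be the sum of $w_A$ over all reports not placed by an adversary. Sampling without replacement has no larger exponential moments than sampling with replacement [9]. Thus
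$$\mathbb E[e^{Y_A}\mid m]\le\exp\big((e-1)(1+f)pm\big)=e^{o(m)}.$$

An error requires $Y_A\ge(1-f)m/2$ in the adversarial case, and $Y_A\ge m/4$ in the random case. The algorithm can produce at most $n^{Jk}$ different sets $A$. Given $m$, the error probability is therefore at most $n^{Jk}e^{-cm}$, which tends to 0. □

The algorithm needs neither $t$ nor $q$. It also does not need exact values of $g$. Averaging $e^{-\lambda T(u,v)}$ over $n^3$ simulated sets of clocks estimates all the values $g(u,v)$ within $1/n$ w.h.p., by Hoeffding's inequality. The estimated score is still monotone and submodular. On sets of size at most $Jk$, its error is at most $Jke^r|\bar R|/n=o(m)$, whereas every comparison above has slack of order $m$. Theorem 2 therefore holds for a randomized polynomial-time implementation.

Taking $k=n^{\mu-o(1)}$ in the adversarial case, and $k=1$ in the random case, gives the positive results of Section 1.2.

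## 4. MATCHING CONVERSES

We now show that both horizons are optimal.

**THEOREM 3. [Converse]** *For every $d\ge3$ there are $d$-regular graphs $G_n$, for all large even $n$, with the following property. Fix $0\le\mu<1$ and $\mu/\lambda<\theta<1/\lambda$. Let $t=\theta\log n$, and choose $q$ so that $qe^{\lambda t}$ is both $n^{\mu+o(1)}$ and $\omega(\log n)$. Then $m$ is of order $qe^{\lambda t}$ in probability. In each of the following cases, the total variation distance between the observations under the two hypotheses tends to 0.*

*(a) $\theta>\mu/\lambda+(1-\mu)/\kappa$, the ratio $f>0$ is fixed, and a suitable adversary places the false positives.*

*(b) $\mu=0$, the false positives are random with $1+f=n^{\varphi+o(1)}$ for some $0\le\varphi<1$, and $\theta>(1-\varphi)/\kappa$.*

*In these cases, the two error probabilities of any algorithm sum to at least $1-o(1)$.*

We choose $G_n$ with two properties.

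- **(P1)** Every adjacency eigenvalue except the top one has absolute value at most $2\sqrt b+o(1)$.
- **(P2)** For all but $\sqrt n$ nodes, the ball of radius $j_0=\lfloor\frac18\log_bn\rfloor$ induces a tree.

A uniformly random $d$-regular graph satisfies (P1) w.h.p., by Friedman's theorem [7]. For (P2), exploring one ball in the configuration model matches $O(n^{1/8})$ half-edges, so it closes a cycle with probability $O(n^{-3/4})$. Markov's inequality gives (P2) w.h.p. This survives conditioning on the graph being simple, an event whose probability is bounded below.

The proof of Theorem 3 uses three lemmas. The first says that non-backtracking walks spread out at the fastest possible rate.

**LEMMA 2.** *Fix $\beta>b^{-1/2}$. A non-backtracking random walk on $G_n$ traverses a directed edge drawn from a distribution $\xi$, and then takes $j\ge0$ more steps. For large $n$, the law $\nu$ of its endpoint satisfies*
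$$\|\nu-\tfrac1n\mathbf 1\|_2\le C\beta^j\|\xi\|_2 .$$

PROOF. Let $M_i(u,v)$ count the non-backtracking walks of length $i$ from $u$ to $v$. The usual recurrence for these matrices gives
$$\sum_iM_iz^i=(1-z^2)(I-zM_1+bz^2I)^{-1}.$$
By (P1), for each nontrivial eigenvalue $\vartheta$ of $M_1$, the roots of $x^2-\vartheta x+b$ have modulus at most $\sqrt b+o(1)$. So $M_i$ has norm at most $2(i+1)(\sqrt b+o(1))^i$ on vectors orthogonal to $\mathbf 1$.

By inclusion–exclusion, the number of $j$-step continuations of the edge $x\to y$ that end at $v$ is
$$M_j(y,v)-M_{j-1}(x,v)+M_{j-2}(y,v)-\cdots,$$
ending with the term in $M_0$. The head and tail marginals of $\xi$ have norm at most $\sqrt d\,\|\xi\|_2$. Average over $\xi$, divide by $b^j$, and project orthogonally to $\mathbf 1$. The result has norm at most $2\sqrt d\,(j+1)^2(b^{-1/2}+o(1))^j\|\xi\|_2$. □

Next we lift the epidemic to the infinite $d$-regular tree. Let $\pi$ be a uniformly random covering map from the tree to $G_n$, so that the root maps to a uniform node. Independently, run an epidemic from the root. Let $\tau_x$ be the infection time of $x$, and let $N_s$ be the number of tree nodes infected by time $s$.

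The number of boundary edges, $\lambda N_s+2$, is a branching process with growth rate $\lambda$ and no deaths. Hence $\mathbb E(\lambda N_s+2)=de^{\lambda s}$ and $\mathbb EN_s^2\le Ce^{2\lambda s}$. Moreover, $e^{-\lambda s}N_s$ converges almost surely to a positive limit [3].

Call the root *live*. Another tree node is live if its parent is live and no live node with the same image was infected before it. All other nodes are *dead*. The live infected nodes have distinct images. Every edge leaving their image set corresponds to exactly one running clock at a live node. So this image set is exactly the epidemic on $G_n$.

**LEMMA 3.** *For $\theta<1/\lambda$ there is $c>0$ such that, for large $n$ and all $s\le\theta\log n$, the expected number of dead nodes infected by time $s$ is at most $n^{-c}e^{\lambda s}$.*

PROOF. Every dead node lies in the subtree of some node $x$ for which there is a node $y$ with $\pi(y)=\pi(x)$ and $\tau_y<\tau_x$. Given the clocks outside that subtree, and on $\{\tau_x\le s\}$, its expected number of infected nodes at time $s$ is at most $3e^{\lambda(s-\tau_x)}$. It therefore suffices to prove
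$$\sum_{x\ne y}P\big(\pi(x)=\pi(y)\big)\;\mathbb E\big[e^{-\lambda\tau_x}\mathbf 1\{\tau_y<\tau_x\le s\}\big]\le n^{-c}.\tag{6}$$

Since $2\sqrt b<b+1$, we can fix $\beta>b^{-1/2}$ with $2b\beta/(b+1)<1$. The tree path from $x$ to $y$ maps to a non-backtracking random walk from a uniform node. If this path has length $j$, then (P2) and Lemma 2 give $P(\pi(x)=\pi(y))\le1/n+\epsilon_j$, where
$$\epsilon_j=n^{-1/2}\ \text{ for } j\le j_0,\qquad \epsilon_j=C\beta^j\ \text{ for } j>j_0 .$$

The term $1/n$ contributes to (6) the amount
$$\frac1n\int_0^se^{-\lambda u}\,\mathbb E[N_u(\lambda N_u+2)]\,du\le Cn^{\lambda\theta-1}.$$

For the term $\epsilon_j$, let $w$ be the last common ancestor of $x$ and $y$. We have
$$e^{-\lambda\tau_x}\mathbf 1\{\tau_y<\tau_x\le s\}\le e^{-\lambda(\tau_x+\tau_y)/2}\,\mathbf 1\{\tau_w\le s\}.$$
The right side has expectation $(2/(b+1))^j\,\mathbb E[e^{-\lambda\tau_w}\mathbf 1\{\tau_w\le s\}]$. For each $w$, there are at most $2(j+1)b^j$ such pairs at distance $j$. Also $\sum_w\mathbb E[e^{-\lambda\tau_w}\mathbf 1\{\tau_w\le s\}]=1+ds$. The total contribution is thus at most
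$$2(1+ds)\sum_{j\ge1}(j+1)\Big(\frac{2b}{b+1}\Big)^j\epsilon_j .$$
The terms with $j\le j_0$ sum to at most $n^{1/8-1/2+o(1)}$. The remaining terms decay geometrically, starting from $j_0=\Theta(\log n)$. This proves (6). □

The third lemma replaces the reports by independent samples from a well-spread distribution.

**LEMMA 4.** *Let $\mu,\theta,q$ be as in Theorem 3, and fix $\varepsilon>0$. The true reports $R$ of the epidemic can be coupled with a random distribution $\nu$ on $V$ and a multiset $R'$, of size $m'$, as follows. Given $\nu$ and $m'$, the multiset $R'$ consists of independent samples from $\nu$. For some $c>0$, w.h.p.,*
$$|R\,\triangle\,R'|\le n^{\mu-c}\qquad\text{and}\qquad\chi:=n\|\nu-\tfrac1n\mathbf 1\|_2^2\le n^{1-\mu-\kappa(\theta-\mu/\lambda)+\varepsilon}.$$

PROOF. Mark each tree node infected by time $t$ independently with probability $q$. Then $R$ is the image of the live marks. Fix a small $0<\delta<1/2$ with $\mu+\delta<\lambda\theta$, and set
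$$s=\frac{(\mu+\delta)\log n}{\lambda},\qquad\Delta=t-s,\qquad z=(1-\delta)b,\qquad\ell=z\Delta .$$

Let $\Phi$ be the set of uninfected children of live infected nodes at time $s$. The edges into these children map to distinct directed edges of $G_n$. We have $\mathbb E|\Phi|\le dn^{\mu+\delta}$. By Lemma 3 and the growth of $N_s$, we also have $|\Phi|\ge n^\mu$ w.h.p.

Condition on $\pi$ and on the infection history up to time $s$. The subtrees rooted at the nodes $y\in\Phi$, each with its incoming edge, evolve independently and with the same law. The number $K_y$ of marks in the subtree of $y$ satisfies
$$\mathbb EK_y\le3qe^{\lambda\Delta}=n^{-\delta+o(1)},\qquad\mathbb EK_y(K_y-1)\le n^{-2\delta+o(1)} .$$

Call $y$ *good* if $K_y=1$ and its mark lies at least $\ell$ generations below $y$. The multiset of images of marks below good nodes differs from $R$ only through four kinds of marks. We check that each kind has expected count at most $n^{\mu-c}$.

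1. *Dead marks.* Use Lemma 3.
2. *Marks infected by time $s$.* Their expected number is at most $3qe^{\lambda t}e^{-\lambda\Delta}$, and $\Delta=\Theta(\log n)$.
3. *Marks in subtrees with $K_y\ge2$.* Their expected number is at most $n^{\mu-\delta+o(1)}$.
4. *Marks fewer than $\ell$ generations below a node of $\Phi$.* By a Chernoff bound, a node $j$ generations down is infected by time $t$ with probability at most $e^{(z-1)\Delta}z^{-j}$. Further,
$$\sum_{j<\ell}b^je^{(z-1)\Delta}z^{-j}\le(\ell+1)e^{(\lambda-c_\delta)\Delta},\qquad c_\delta=b\big(\delta+(1-\delta)\log(1-\delta)\big)>0 .$$
Multiplying by $q\,\mathbb E|\Phi|$ gives the bound.

The nodes of $\Phi$ are good independently, with a common probability $p\le n^{-\delta+o(1)}$. Let $\nu_y$ be the law of the image of the mark, given that $y$ is good. Replace the Bernoulli($p$) number of samples from $\nu_y$ by a Poisson($p$) number. This can be done with at most $p^2$ expected changes per node, hence with at most $n^{\mu-\delta+o(1)}$ expected changes in total.

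Let $R'$ be the resulting multiset. It is a Poisson process, so given its size it consists of independent samples from $\nu=|\Phi|^{-1}\sum_y\nu_y$. (If $\Phi$ is empty, take $\nu$ uniform.) Markov's inequality gives the bound on $|R\triangle R'|$, with a smaller $c$.

The depth of a good mark below $y$ has a law that does not depend on $y$. Given this depth, the mark is uniform in its generation, by symmetry. So $\nu$ is a mixture of the laws in Lemma 2, with $j\ge\ell$ and with $\xi$ uniform on $|\Phi|$ directed edges. For fixed $\beta\in(b^{-1/2},1)$, we obtain w.h.p.
$$\chi\le Cn^{1-\mu}\beta^{2\ell}.$$
As $\beta\downarrow b^{-1/2}$ and $\delta\downarrow0$, the exponent of $n$ on the right tends to $1-\mu-\kappa(\theta-\mu/\lambda)$. □

PROOF OF THEOREM 3. By Lemma 3, $|S_t|=(1-o(1))N_t$ w.h.p. Since $qe^{\lambda t}\to\infty$, the number $m$ is of order $qe^{\lambda t}$ in probability. Lemma 4 then gives $m'=(1+o(1))m$ w.h.p.

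*(a)* Choose $\varepsilon$ so that $\chi\to0$ in probability. List $R'$ in random order as a vector $Y\in V^{m'}$. Given $(\nu,m')$, the relative entropy of $Y$ with respect to the uniform law on $V^{m'}$ is at most $m'\chi$. Conditioning also on $m$ increases it, on average, by at most $\log(n+1)$, because $m$ takes at most $n+1$ values.

Marton's inequality [14] states the following. If a law on $V^j$ has relative entropy $D$ with respect to a product law, then the two can be coupled with expected Hamming distance at most $\sqrt{jD/2}$.

We can therefore construct a vector $Y^0$ that is uniform on $V^{m'}$ given $(\nu,m',m)$. Given $(\nu,m')$, its expected distance from $Y$ is at most
$$\sqrt{m'\big(m'\chi+\log(n+1)\big)/2}.$$
This is $o(m')$ w.h.p., because $m'=\omega(\log n)$.

Extend $Y^0$ by further independent uniform nodes, and let $R^0$ consist of its first $m$ distinct values. Given $m$, this is a uniform $m$-subset of $V$, so it has the law of a random sickness. Since $m=o(n)$, only $o(m)$ repeats occur w.h.p. We have thus coupled the two hypotheses so that $|R|=|R^0|$ and, w.h.p., $|R\triangle R^0|=o(m)$.

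The adversary sees one of $R$ and $R^0$, and samples the other from this coupling. If its budget allows, it adds the nodes needed to display $R\cup R^0$, and it spends the rest of the budget on uniform nodes. The budget suffices w.h.p., and on that event the two observations can be taken to be identical.

*(b)* Since $\mu=0$, Lemma 4 gives $R=R'$ w.h.p. Condition on $(\nu,m')$, with $m'\ge1$. Add the false positives to $R'$, and list all $M=m'+\lfloor fm'\rfloor$ reports in random order.

The positions of the samples from $\nu$ form a uniform $m'$-subset $I$ of $\{1,\dots,M\}$. Let $I'$ be an independent copy of $I$. The chi-square divergence of the list from the uniform law on $V^M$ equals
$$\mathbb E(1+\chi)^{|I\cap I'|}-1\le\Big(1+\frac{\chi m'}M\Big)^{m'}-1\le\exp\Big(\frac{2m'\chi}{1+f}\Big)-1 .$$
The first inequality uses the comparison of [9] again, and the second uses $M\ge(1+f)m'/2$. W.h.p.,
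$$\frac{m'\chi}{1+f}\le n^{1-\kappa\theta-\varphi+\varepsilon+o(1)},$$
which tends to 0 for small $\varepsilon$.

So the epidemic observation is within $o(1)$ in total variation of a list of independent uniform nodes whose length has the law of $m+\lfloor fm\rfloor$. The same is true of the random sickness, because $m^2/n\to0$ in probability. □

## 5. THE LIMITS OF HOP BALLS

On a tree, Laplace balls are ordinary balls. One might therefore hope to reach the horizon by choosing a better radius in the Median Ball Algorithm. For large $d$ this is impossible.

A *hop-ball scan with quantile $\alpha$* specifies a family of graph-distance balls before seeing the reports. It returns Epidemic exactly when some ball in the family contains at least an $\alpha$ fraction of the reports. The Median Ball Algorithm is the case in which the family consists of all balls of one radius.

**THEOREM 4. [Failure of Hop Balls]** *Fix $\zeta>2/e$ and $0<\alpha<1$. For all sufficiently large $d$, there is a sequence of connected graphs of maximum degree at most $d$, with times $t=(\zeta+o(1))(\log n)/\kappa$, on which every hop-ball scan with quantile $\alpha$ has total error probability bounded away from 0. This holds with no false positives, for every $q$ such that $m/\log n\to\infty$ in probability. In particular, it holds for $q=1$.*

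For $\zeta<1$, Algorithm 1 with $k=1$ succeeds on these same instances, by Theorem 2.

A *strip* is a sequence of layers of $\lfloor d/2\rfloor$ nodes each, with all edges present between consecutive layers. We first show that an epidemic crosses strips quickly.

**LEMMA 5.** *For every $\delta>0$ there is an integer $i$ such that the following holds for all large $d$. From any node of a strip, the infection reaches the layer $i$ steps ahead in expected time at most $(1+\delta)\,2i/(ed)$, using only forward edges.*

PROOF. Consider the branching process in which each individual has $Q$ children, born at the first $Q$ points of a rate-one Poisson process. Let $B_i$ be the first birth time in generation $i$. Kingman's theorem [12] gives, almost surely,
$$\frac{B_i}{i}\to\sup_{z>0}\ \frac1z\log\frac{z}{1-(1+z)^{-Q}} .$$
The convergence also holds in mean, since $B_i$ is at most a sum of $i$ independent exponentials.

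For $Q\ge2$, the expression under the supremum is negative when $z\le1/2$. On $z\ge1/2$, it converges uniformly to $(\log z)/z\le1/e$ as $Q\to\infty$. So we can fix $Q$ and $i$ with $\mathbb EB_i\le(1+\delta/2)\,i/e$.

Grow a $Q$-ary tree of depth $i$ in the strip. Each node in turn takes its $Q$ fastest edges to unused nodes of the next layer. These edge times are dominated by the first $Q$ points of a fresh Poisson process of rate $\lfloor d/2\rfloor-Q^i$. The expected time to reach depth $i$ is thus at most $\mathbb EB_i/(\lfloor d/2\rfloor-Q^i)$. □

PROOF OF THEOREM 4. Choose $\delta>0$ and $0<\eta<1$ with $(1+\delta)^3\cdot2/(e\zeta)<1$ and $(1-\eta)^2>\alpha$. We use the fact that, for fixed $j\ge3$, a random $j$-regular graph on $N$ nodes has diameter $(1+o(1))\log_{j-1}N$ w.h.p. [4].

*The hub.* By [4] and [7], for large $d$ we can take a $(d-1)$-regular graph on $n_0$ nodes with diameter $(1+o(1))\log_{d-2}n_0$, and with all nontrivial eigenvalues at most $(d-1)/2$ in absolute value. Call it the hub, and set
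$$t=\frac{\zeta\log n_0}{\kappa},\qquad\ell=\lceil3t\rceil,\qquad r_0=\frac{(1+\delta)dt}{\zeta}.$$
For large $d$, the number $r_0$ exceeds the diameter of the hub by at least $4t$.

*The communities.* Take a cubic graph $\Gamma$ on $N=2^{\lceil\sqrt{\log n_0}\rceil}$ nodes, with diameter $D=(1+o(1))\log_2N$. Form a graph $H$ by replacing each edge of $\Gamma$ with a strip of $L=\lceil(1+\delta)r_0/D\rceil$ layers. Each end layer is joined to the corresponding node of $\Gamma$ by one edge. The graph $H$ has two properties.

First, every ball of radius $r_0$ in $H$ has $o(|H|)$ nodes. Indeed, it meets only $O(2^{r_0/L})=o(N)$ strips.

Second, an epidemic in $H$ infects a $1-o(1)$ fraction of $H$ by time $t$, w.h.p. To see this, join any two nodes by a route through at most $D+2$ distinct strips. Cross these strips in successive blocks of $i$ layers as in Lemma 5, using $O(D)$ further edges at the ends and junctions. Each block uses fresh clocks. By the law of large numbers, the passage time is w.h.p. at most
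$$(1+o(1))(1+\delta)\frac{2DL}{ed}=(1+o(1))(1+\delta)^3\frac{2t}{e\zeta}<t,$$
uniformly over the two nodes. So the expected uninfected fraction tends to 0.

*The connections.* A ball of radius $j\le D$ in $\Gamma$ has at least $N/(3\cdot2^{D-j})$ nodes, since every node is within distance $D-j$ of it. Choose $j=o(D)$ so that this bound is at least $\log^2n_0$. Let $P$ be a maximal set of nodes of $\Gamma$ at pairwise distance greater than $2j$. Then $|P|\le N/\log^2n_0$, and every node of $H$ is within distance $o(\log n_0)$ of $P$.

Take $\lfloor\eta n_0/((1-\eta)|H|)\rfloor$ copies of $H$. Join each copy of each node of $P$ to a hub node, its *anchor*, by a path of length $\ell$, its *tether*. The anchors are distinct and chosen uniformly at random.

The resulting graph is connected and has maximum degree at most $d$. The hub, the copies and the tethers hold fractions $1-\eta+o(1)$, $\eta+o(1)$ and $o(1)$ of its $n$ nodes. Every ball of radius at least $r_0$ contains the whole hub.

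A tether is crossed within time $t$ with probability at most $e^{-t}$, and $|P|=n^{o(1)}$. So an epidemic started in a copy w.h.p. consists of almost all of that copy and $o(|H|)$ other nodes. An epidemic started in the hub reaches $\log^2n$ nodes in expected time $O(\log\log n)$, by edge expansion. Thus $q=1$ satisfies the assumption on $m$.

*Balls that are not large miss most of a typical copy.* Call a ball *large* if it contains more than $(1-\eta)n_0$ hub nodes. Fix a copy, and let $G^-$ be the graph with that copy and the interiors of its tethers removed. For $x\in G^-$, let $r(x)$ be the least radius of a large $G^-$-ball about $x$. Let $Y(x)$ be the set of hub nodes within $G^-$-distance $r(x)-\ell$ of $x$.

At least $\eta n_0$ hub nodes have $G^-$-distance at least $r(x)$ from $x$. No hub walk of length $\ell-1$ joins them to $Y(x)$. The expander mixing bound for such walks gives
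$$|Y(x)|\cdot\eta n_0\le n_0^2\,4^{1-\ell},$$
so $|Y(x)|\le n^{1-c}$.

Given $G^-$, the $n^{o(1)}$ anchors of our copy are chosen uniformly from $(1-o(1))n_0$ free hub nodes. Union bounds show that, for a sufficiently large constant $C$, both of the following hold w.h.p.

1. No set $Y(x)$ contains $C$ anchors of the copy.
2. No anchor of the copy lies in $Y(z)$ for a different anchor $z$ of the copy.

Call such a copy *generic*, and fix a choice of anchors for which a $1-o(1)$ fraction of the copies are generic.

Consider a ball that is not large, with center $x$ and radius $r$. Necessarily $r<r_0$. Follow a shortest path from $x$ to a node of this ball in a generic copy. Suppose the path passes from $G^-$ into the copy along the tether at an anchor $z$. Let $x'$ be the first node of the preceding stretch in $G^-$.

The $G^-$-ball about $x'$ of radius $r-\mathrm{dist}(x,x')$ lies inside our ball, so it is not large. The path takes at least $\ell$ more steps after $z$. Hence $z\in Y(x')$.

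By property 2, $x'$ cannot be an anchor at which the path arrived from the copy's own tethers. So $x'=x$, and the path never leaves the copy after entering it. If $x\in G^-$, property 1 leaves fewer than $C$ possible entry points. If $x\notin G^-$, there is only one. The ball therefore meets the copy within at most $C$ balls of $H$ of radius $r_0$, that is, in $o(|H|)$ nodes.

*Conclusion.* There are at most $n^2$ distinct balls, and $m=\omega(\log n)$ w.h.p. By Hoeffding's inequality, w.h.p. every ball's share of the reports is within $o(1)$ of its share of the set being sampled.

If the scan includes a large ball, that ball holds at least a fraction $(1-\eta)^2-o(1)>\alpha$ of the graph, so the Type I error tends to 1. Otherwise, the scan w.h.p. misses an epidemic started in a generic copy, so the Type II error is at least $\eta-o(1)$. □
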